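# Descent Methods for Strongly Convex Set Optimization Problems: Sharp Complexity and Stable Convergence to Non-stationary Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies descent methods for set optimization problems under the lower set-less relation, where the objective map consists of finitely many convex vector functions. We first recover the classical convex rates for the proximal gradient method under a regularity condition at one accumulation point. We then show that, without this condition, strong convexity does not help. With three variables, two criteria and nearly identity Hessians, every monotone method that follows descent directions of the currently minimal functions needs $\Omega(\epsilon^{-2})$ iterations. This includes the steepest descent, Newton, quasi-Newton and conjugate gradient methods. On one such problem, all these methods stay away from the only stationary point forever. Finally, we construct an open set of strongly convex problems and an open set of initial points for which the proximal gradient method converges to a non-stationary point. Hence, neither random initialization nor a small random perturbation of the data can replace the regularity assumption.

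## 1 Introduction

In set optimization, the values of the objective are sets, and they are compared by a preorder. Let $C\subset\mathbb R^m$ be a closed, convex, pointed and solid cone. The lower set-less relations are
$$U\preceq^\ell V\iff V\subseteq U+C,\qquad U\prec^\ell V\iff V\subseteq U+\operatorname{int}(C).$$
We consider the problem
$$\preceq^\ell\text{-}\min_{x\in\mathbb R^n}H(x),\qquad H(x):=\{h^1(x),\dots,h^p(x)\},\tag{SOP}$$
with *selections* $h^j=f^j+g^j:\mathbb R^n\to\mathbb R^m$, where $f^j$ is continuously differentiable and $g^j$ is $C$-convex. It models vector optimization under finitely many scenarios.

Bouza, Quintana and Tammer [1] introduced the standard approach to (SOP). At each iterate, one finds the minimal elements of $H(x)$ and moves in a common descent direction of the corresponding selections. Their convergence theorem concerns *regular* accumulation points, and they argue that regularity is a mild requirement. Newton [2], quasi-Newton [3] and conjugate gradient [4] methods follow the same approach.

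Raushan, Ghosh, Anshika and Vetrivel [5] proposed two proximal gradient methods and proved a rate $\mathcal O(1/\sqrt k)$ for the norm of the search direction. They also state that the iterates converge to a stationary point without regularity [5, Remark 5.1], and they ask for sharper rates on convex and strongly convex problems. For $p=1$, such rates are known [6, 7].

It is therefore natural to ask whether convexity improves the rate, and whether regularity can be dropped at least for typical problems. We answer both questions in the negative. The contributions are the following.

- If one half of the regularity condition holds at an accumulation point, the proximal gradient method has rate $o(1/k)$ in the convex case and converges linearly in the strongly convex case (Theorem 3.1).
- In general, the rate in [5] is optimal for the whole class of methods just described, even on almost perfectly conditioned quadratics with fixed $n,m,p$. Moreover, no method in the class is globally convergent, even when the stationary point is unique and regular (Theorem 4.1). In particular, the convergence statement in [5, Remark 5.1] does not hold.
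- The proximal gradient and steepest descent methods converge to non-stationary points on an open set of pairs (problem, initial point) (Theorem 5.1).

Convergence to non-stationary points caused by a discontinuous direction map is known elsewhere as jamming [8] or apocalypse [9]. Failure of a whole class of methods was shown for interior point methods in [10], and sharpness of the $\epsilon^{-2}$ bound for nonconvex scalar problems in [11]. Pathological dynamics for convex and for Lipschitz functions appear in [12, 13]. The constructions below instead use the changes of the minimal set.

Section 2 fixes the terminology, and Section 3 treats the regular case. Sections 4 and 5 contain the two main theorems. Section 6 concludes the study.

## 2 Preliminaries and terminologies

We use the following notation.

- $[p]:=\{1,\dots,p\}$, and $\mathbf 1$ is the vector of ones. We write $a_k\asymp b_k$ if $a_k/b_k$ stays between two positive constants.
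- $\mathcal M(U)$ and $\mathcal W(U)$ are the sets of minimal and weakly minimal elements of $U$, and $\omega(x):=|\mathcal M(H(x))|$.
- The partition set $P_x$ consists of the tuples $a=(a_1,\dots,a_{\omega(x)})$ that list, for each minimal element of $H(x)$, one selection attaining it.
- $\mathcal Z$ is the set of unit vectors of the dual cone, and $\phi(w):=\max_{z\in\mathcal Z}z^\top w$. This function is sublinear and monotone, and $\phi(w)\le0$ if and only if $w\in-C$.

For $l>0$, put
$$\mathcal F^a_x(v):=\max_j\phi\big(\nabla f^{a_j}(x)^\top v+g^{a_j}(x+v)-g^{a_j}(x)\big),\qquad \Theta_l(x):=\min_{a\in P_x,\,v\in\mathbb R^n}\Big\{\mathcal F^a_x(v)+\tfrac l2\|v\|^2\Big\},$$
and let $v_l(x)$ be an optimal $v$. The point $x$ is *stationary* if $\Theta_l(x)=0$; see [5, Theorem 3.1].

We refer to the methods of [5] by their numbers there and run them without a stopping test. *Algorithm 2* is the iteration $x^{k+1}=x^k+v_l(x^k)$. *Algorithm 1* backtracks from this step by an Armijo rule with parameter $\rho\in(0,1)$.

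**Definition 2.1** [1]. A point $x$ is *regular* if $\mathcal W(H(x))=\mathcal M(H(x))$ and $\omega$ is constant near $x$.

**Definition 2.2.** The map $H$ is *well conditioned* if $C=\mathbb R^2_+$, all $g^j$ vanish, and every component of every selection is $C^\infty$ with Hessian between $0.99I$ and $1.01I$ everywhere.

Suppose that $C=\mathbb R^2_+$, all $g^j$ vanish, and $P_x$ is a singleton. We call the components of the minimal selections *active* at $x$. The functions $\phi(w)$ and $\max\{w_1,w_2\}$ agree on $-C$ and are positive elsewhere. Thus, the subproblem is that of Fliege and Svaiter [14], and
$$v_l(x)=v(x)/l,\qquad \Theta_l(x)=-\|v(x)\|^2/(2l),$$
where $-v(x)$ is the point of least norm in the convex hull of the active gradients. We use two elementary properties of this point.

- **(V1)** If $-v$ lies in that hull and $\langle\nabla\psi(x),v\rangle\le-\|v\|^2$ for all active $\psi$, then $v=v(x)$.
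- **(V2)** If $\langle\nabla\psi(x),d\rangle\le-c<0$ for all active $\psi$, then $\|v(x)\|\ge c/\|d\|$.

The next lemma lets us switch functions on and off.

**Lemma 2.1.** *Let $N'\le N$. Let $B_i,R_i$ $(i\in[N])$ and $G_i,Q_i$ $(i\in[N'])$ be real functions whose absolute values at $x$ are less than $M/2$. Let $H$ consist of the selections*
$$(B_i+3iM,\ R_i-3iM)\quad\text{(guards)},\qquad (G_i+3iM,\ Q_i+M-3iM)\quad\text{(gates)}.$$
*Then $P_x$ is a singleton and every guard is minimal. Gate $i$ is minimal if and only if $G_i(x)<B_i(x)$, and weakly minimal if and only if $G_i(x)\le B_i(x)$. The least second coordinate in $H(x)$ is $R_N(x)-3NM$.*

*Proof.* Increasing $i$ strictly increases the first coordinate and strictly decreases the second. So selections with different $i$ are incomparable. For equal $i$, the gate has a strictly larger second coordinate than the guard. All assertions follow. ∎

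A gate is *open* when it is minimal, and *closed* otherwise. We omit the additive constants when naming active functions.

## 3 Convergence under regularity

We first identify a condition under which the Fejér argument of vector optimization [7, 15] survives.

**Theorem 3.1.** *Let each $\nabla f^j$ be $L$-Lipschitz. Let $z^\top f^j$ be strongly convex with modulus $\mu\ge0$ for all $j$ and all $z\in\mathcal Z$. Let $\{x^k\}$ be generated by Algorithm 2 with $l\ge L$, and suppose that it has an accumulation point $\bar x$ with $\mathcal W(H(\bar x))=\mathcal M(H(\bar x))$. Then $x^k\to\bar x$, $\min_{i\le k}\|v_l(x^i)\|=o(1/k)$, and*
$$\|x^{k+1}-\bar x\|^2\le(1-\mu/l)\|x^k-\bar x\|^2\quad\text{for all large }k.$$

*Proof.* Let $a^k$ be the chosen partition element, $\Theta_k:=\Theta_l(x^k)$ and $\Sigma_k:=\sum_{i\ge k}\Theta_i$. Strong convexity of the subproblem gives, for all $u\in\mathbb R^n$,
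$$\Theta_k+\tfrac l2\|x^{k+1}-u\|^2\le\mathcal F^{a^k}_{x^k}(u-x^k)+\tfrac l2\|x^k-u\|^2.\tag{3.1}$$
In particular, $\Theta_k\le-\frac l2\|v_l(x^k)\|^2$.

By the descent lemma, $\phi(h^j(x^{k+1})-h^j(x^k))\le\Theta_k$ for every $j$ listed in $a^k$. Every element of $H(x^k)$ lies above a minimal one. Hence, each $w\in H(x^k)$ has a $w'\in H(x^{k+1})$ with $\phi(w'-w)\le\Theta_k$. Chain these inequalities and pass to a subsequence converging to $\bar x$. For each $j$ and $k$, we obtain an index $j'$ such that
$$\phi\big(h^{j'}(\bar x)-h^j(x^k)\big)\le\Sigma_k\le0.\tag{3.2}$$

The selections are continuous, so there is a ball $U$ centered at $\bar x$ such that, for all $x\in U$ and all $j,j'$,
$$h^{j'}(\bar x)\prec_Ch^j(\bar x)\Rightarrow h^{j'}(x)\prec_Ch^j(x),\qquad h^{j'}(\bar x)\preceq_Ch^j(x)\Rightarrow h^{j'}(\bar x)\preceq_Ch^j(\bar x).$$
Let $x^k\in U$ and let $j$ be listed in $a^k$. By the first implication, $h^j(\bar x)$ is weakly minimal, and hence minimal. By the second, $h^{j'}(\bar x)=h^j(\bar x)$ in (3.2). Convexity now yields
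$$\mathcal F^{a^k}_{x^k}(\bar x-x^k)\le\Sigma_k-\tfrac\mu2\|x^k-\bar x\|^2,$$
and (3.1) becomes
$$\tfrac l2\|x^{k+1}-\bar x\|^2+|\Sigma_{k+1}|\le\tfrac{l-\mu}2\|x^k-\bar x\|^2.$$
Thus, the iterates remain in $U$ and converge to $\bar x$, and $\sum_k|\Sigma_k|<\infty$. The last fact gives $\sum_kk\|v_l(x^k)\|^2<\infty$, which implies the rate $o(1/k)$. ∎

## 4 Complexity analysis of general descent methods

From now on, $C=\mathbb R^2_+$ and all $g^j$ vanish.

**Definition 4.1.** A move from $x$ to $x'$ is a *descent step* if

- **(D1)** $H(x')\preceq^\ell H(x)$, and
- **(D2)** for some $a\in P_x$, we have $\nabla h^{a_j}(x)^\top(x'-x)\in-C$ for all $j$.

A *descent sequence* is a sequence all of whose moves are descent steps.

The line search methods of [1–4], and both algorithms of [5], generate descent sequences. The definition places no restriction on the memory, the order of derivatives, or the work used to choose a step.

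**Theorem 4.1.** *There exist $p\in\mathbb N$ and $\mathcal C_1>0$ for which the following hold with $n=3$.*

*(i) For every sufficiently small $\epsilon>0$, there are a well conditioned quadratic map $H$, with coefficients bounded independently of $\epsilon$, and a nonempty open subset $U$ of the unit ball such that every descent sequence starting in $U$ satisfies*
$$\|v(x^k)\|\ge\epsilon\quad\text{for all }k\le\mathcal C_1\epsilon^{-2}.$$

*(ii) There is a well conditioned map $H$ with exactly one stationary point $x^*$, and this point is regular. There is also a nonempty open set $U$ such that every descent sequence starting in $U$ is bounded and satisfies*
$$\|x^k-x^*\|>1,\qquad H(x^*)\prec^\ell H(x^k),\qquad \|v(x^k)\|\ge\frac{\mathcal C_2}{\sqrt k\,\log k}\qquad(k\ge2),$$
*where $\mathcal C_2>0$ depends only on $x^0$.*

The idea is to confine the iterates to a spiral staircase whose radius and slope are both of order $r$. A step then loses a height of order at most $r^2$. We start with its cross-section.

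### 4.1 A planar trap

Let $\mathcal A:=\{u\in\mathbb R^2:1\le\|u\|\le3\}$ and $\tau:=1/20$. Let $X(u)$ be the unit vector in the direction of $u^\perp+(2-\|u\|)u$, where $\perp$ denotes rotation by a right angle. Choose $\eta\in(0,\tau/10]$ such that $\|X(u)-X(u')\|\le\tau/10$ whenever $u,u'\in\mathcal A$ and $\|u-u'\|\le2\eta$.

Cover $\mathcal A$ by open discs $\mathbb D_i$, $i\in[N]$, with radius $\eta$ and centers $u_i\in\mathcal A$, listing each disc twice. Put
$$X_i:=X(u_i),\qquad c_i:=u_i+\tau X_i\pm X_i^\perp,$$
with opposite signs for the two copies of a disc.

**Lemma 4.1.** *(i) If $u\in\mathbb D_i\cap\mathbb D_j$, then $\langle c_j-u,X_i\rangle\ge\tau/2$.*

*(ii) Let $u\in\mathcal A$ and $d\in\mathbb R^2$ satisfy*
$$\tfrac14\|d\|^2\le\langle c_i-u,d\rangle+\tfrac\tau4\|d\|\quad\text{whenever }u\in\mathbb D_i.\tag{4.1}$$
*Then $\|d\|\le0.3$, and $u+d'\in\mathcal A$ whenever $\|d'-d\|\le\tau\|d\|$.*

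*Proof.* (i) The inner product equals $\tau+\langle u_j-u,X_i\rangle+\langle c_j-u_j,X_i-X_j\rangle$, which is at least $\tau-3\tau/10$.

(ii) Assume $d\ne0$ and take a disc $\mathbb D_i$ containing $u$. Write $d=d_1X_i+d_2X_i^\perp$. Applying (4.1) to both copies of the disc gives
$$\tfrac14\|d\|^2+|d_2|\le\tau d_1+\tfrac\tau2\|d\|.$$
Hence, $\|d\|\le6\tau=0.3$ and $|d_2|\le\frac32\tau\|d\|$. Also $d_1>0$, since otherwise $|d_2|-\tau d_1\ge\tau\|d\|$. It follows that $\big\|d-\|d\|X_i\big\|\le2|d_2|$, and so
$$\big\|d'-\|d\|X(u)\big\|\le4.1\tau\|d\|.$$

We have $\|d'\|<1/2$, which settles the case $1.5\le\|u\|\le2.5$. Otherwise, the radial component of $X(u)$ points toward the circle of radius $2$ and has size at least $1/\sqrt5$. The radial component of $d'$ therefore has the same sign and size at least $\|d\|/5$. If $\|u\|<1.5$, then $\|u\|\le\|u+d'\|\le2$. If $\|u\|>2.5$, then
$$4\le\|u+d'\|^2\le\|u\|^2-\|d\|+\|d'\|^2\le\|u\|^2.\qquad∎$$

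### 4.2 Proof of Theorem 4.1

Write $x=(y,t)\in\mathbb R^2\times\mathbb R$ and fix a sufficiently small $\delta>0$. In this proof, the constants in $\mathcal O(\cdot)$ are absolute. For $i\in[N]$, define
$$\begin{aligned}B_i=R_i=F&:=\tfrac12\|x\|^2+t,\\ G_i&:=F+\delta\chi(x)\big(\|y-r(t)u_i\|^2-\eta^2r(t)^2+b(t)\big),\\ Q_i&:=\tfrac12\|x\|^2-t-2\chi(x)r(t)\langle c_i,y\rangle.\end{aligned}$$
The functions $\chi,b,r$ depend on the part being proved.

- For (i), take $\chi=1$, $b=0$ and the constant $r=80\epsilon\le\delta$.
- For (ii), take a fixed smooth $\chi$ of compact support that equals $1$ for $\|x\|\le5$. Take $b(t)=e^{1/t}$ for $t<0$ and $b(t)=0$ otherwise. Let $r\ge0$ be smooth, supported in $[0,\delta]$, and equal to $\theta e^{-1/t}$ on $(0,\delta/2]$. By scaling $r$, we arrange that $0<\theta\le1/4$ and $|r|,|r'|,|r''|\le\delta$.

Each function $\psi$ above differs from $\frac12\|x\|^2\pm t$ by a term whose Hessian is $\mathcal O(\delta)$ everywhere and whose value and gradient at $0$ are $\mathcal O(\delta)$. Therefore,
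$$\psi(x)>1\quad\text{and}\quad\langle\nabla\psi(x),x\rangle>0\qquad\text{for }\|x\|\ge4.\tag{4.2}$$
Form $H$ as in Lemma 2.1 with $M=30$. It is well conditioned, $p=2N$, and the lemma applies for $\|x\|\le4$. In that ball, gate $i$ is open exactly when $r(t)>0$ and $u:=y/r(t)\in\mathbb D_i$.

*Step 1: the stationarity measure.* Suppose that $0<t<\delta$ and that some gate $i$ is open. Put $r=r(t)$ and $\Delta=(rd,r^2s)$, where $d\in\mathbb R^2$ and $s\in\mathbb R$. Differentiation gives
$$\frac{\langle\nabla\psi(x),\Delta\rangle}{r^2}=\mathcal O(\delta)(\|d\|+|s|)+\begin{cases}\langle u,d\rangle+s,&\psi=F\text{ or }G_j,\\ \langle u-2c_j,d\rangle-s,&\psi=Q_j.\end{cases}\tag{4.3}$$
Take $d=X_i$ and $s=-\langle u,X_i\rangle-\tau/2$. By Lemma 4.1(i), the quantity (4.3) is at most $-\tau/3$ for every active $\psi$. Since $\|\Delta\|\le4r/3$, (V2) yields
$$\|v(x)\|\ge r(t)/80.\tag{4.4}$$

*Step 2: the trap.* Let
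$$\mathcal T:=\{x: t>0,\ F(x)<\delta/2,\ r(t)\le\|y\|\le3r(t)\}.$$
On $\mathcal T$, we have $t<\delta/2$, $r(t)>0$ and $\|x\|<1$, and some gate is open. Consider a descent step from $x\in\mathcal T$ to $x'=(y',t')=x+(rd,r^2s)$.

By (D1), some selection has second coordinate at most $F(x)-3NM$ at $x'$. Hence $\|x'\|<4$ by (4.2), and Lemma 2.1 gives $F(x')\le F(x)$.

Apply (D2) and (4.3) to $F$ and to $Q_i$ for an open gate $i$. Since $\|u\|\le3$ and $\|c_i\|\le5$, we get $|s|\le14\|d\|$, and then
$$\langle u-2c_i,d\rangle-s\le\mathcal O(\delta)\|d\|.$$
The inequality $F(x')\le F(x)$ gives
$$\langle u,d\rangle+s+\tfrac12\|d\|^2\le\mathcal O(\delta)\|d\|.$$
Adding the last two inequalities proves (4.1). Consequently, $\|d\|\le0.3$ and
$$|t'-t|\le5r(t)^2.\tag{4.5}$$
Moreover, $r(t')/r(t)=1+\mathcal O(\delta)\|d\|$. So $y'/r(t')=u+d'$ with $\|d'-d\|\le\tau\|d\|$. By Lemma 4.1(ii), $x'\in\mathcal T$ provided that $t'>0$.

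*Step 3: part (i).* Let $U$ be the interior of $\mathcal T\cap\{t>\delta/4\}$, which is nonempty. By (4.5), a descent sequence starting in $U$ remains in $\mathcal T$ for $k\le\delta/(20r^2)$. Since $r=80\epsilon$, (4.4) proves (i).

*Step 4: part (ii).* By (4.2) and (4.4), a stationary point satisfies $\|x\|<4$ and has no open gate. Its only active function is then $F$. So the unique stationary point is $x^*=(0,0,-1)$. Near $x^*$ we have $G_i>B_i$ for all $i$, and hence $x^*$ is regular.

Take $U=\operatorname{int}(\mathcal T)$. Since $r(t)\le\delta t$ for $t>0$, (4.5) gives $t_{k+1}\ge t_k/2>0$. Thus, a descent sequence starting in $U$ never leaves $\mathcal T$. On $\mathcal T$, we have $\|x-x^*\|>1$, and all of $F,G_i,Q_i$ exceed $F(x^*)=-1/2$. This proves the first two relations.

For the third, put $w_k:=e^{2/t_k}=\theta^2/r(t_k)^2$. By (4.5),
$$|2/t_{k+1}-2/t_k|\le20r(t_k)^2/t_k^2\le1.$$
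Using $e^s\le1+2s$ on $[0,1]$, we get
$$w_{k+1}\le w_k+40\theta^2/t_k^2\le w_k+\log^2w_k.$$
As $\log^2w\le4\sqrt w$ for $w\ge1$, this first gives $\sqrt{w_k}\le\sqrt{w_0}+2k$. Inserting that bound into the recursion shows that $w_k/(k\log^2k)$ is bounded for $k\ge2$, in terms of $w_0$ only. Now (4.4) completes the proof. ∎

## 5 Stable failure of the proximal gradient method

The problems of Section 4 contain many identical functions, so one may hope that a small perturbation removes the failure. The following theorem shows that the failure can persist.

**Theorem 5.1.** *There is a well conditioned quadratic map $H_0$, with $n=37$ and $p=25$, such that for every $l\ge1$ there are $\delta_0>0$ and a nonempty open set $U$ with the following property. Let the selections of $H$ be $C^2$ and within $\delta_0$ of those of $H_0$ in the $C^2$ norm on the closed unit ball. Then, for every $x^0\in U$, Algorithm 2 applied to $H$ converges to a point $\bar x$, and*
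$$\|x^k-\bar x\|\asymp\frac1k,\qquad\|v(x^k)\|\asymp\frac1k,\qquad\|v(\bar x)\|\ge\frac13.$$

In the construction, one variable oscillates while two pairs of gates open alternately. Such an oscillation requires several coincidences among the data, which a perturbation destroys. We arrange that the small motions of the other variables restore these coincidences along the run.

### 5.1 Problem formulation

Let $J_+:=\{1,2\}$ and $J_-:=\{3,4\}$ index four gates. A *mode* of sign $\sigma=\sigma_A\in\{\pm1\}$ is a nonempty set $A\subseteq J_\sigma$. Identify $\mathbb R^{J_\sigma}$ with $\mathbb R^2$ and put
$$\beta^A:=\begin{cases}(2,-1),&A=J_\sigma,\\(-3,3),&A\text{ contains only the second index},\\(0,-4),&A\text{ contains only the first index}.\end{cases}$$
Define the following subset of $[-10,4]^2$:
$$\Omega:=\{s:-4\le s_1\le2.5,\ s_2<0,\ 3s_1+4s_2\ge-30\}\ \cup\ \big([-3.5,-0.25]\times[0,3.5]\big).$$

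**Lemma 5.1.** *If $s\in\Omega$, then $A:=\{j:s_j<0\}$ is nonempty. If also $\|s'-s-\beta^A\|_\infty\le0.2$, then $s'\in\Omega$ and $s'_j<0$ for $j\notin A$.*

*Proof.* The first assertion is immediate. If $s_2<0$, then $3s_1'+4s_2'\ge3s_1+4s_2$, and there are two cases.

- If $s_1<0$, then $s_1'\in[-2.2,2.2]$ and $s_2'<0$.
- If $s_1\ge0$, then $s_1'\in[-3.2,-0.3]$ and $s_2'<3.2$.

If $s_2\ge0$, then $s'\in[-3.7,-0.05]\times[-4.2,-0.3]$, where $3s_1'+4s_2'\ge-27.9$. The conclusion holds in each case. ∎

Let $E:=\{D_+,D_-\}\cup\{G_j,B_j,Q_j:j\in[4]\}$ be a set of $14$ names of functions. Let $c^*\in\mathbb R^E$ have entry $\pm1$ at $D_\pm$ and zeros elsewhere. Fix $\eta:=10^{-4}$ and a large $K$. For a mode $A$ of sign $\sigma$, we define four objects.

- $E_A:=\{D_+,D_-\}\cup\{B_j:j\in J_{-\sigma}\}\cup\{G_j,Q_j:j\in A\}$. We write $\Pi_A$ for the coordinate projection onto $\mathbb R^{E_A}\subset\mathbb R^E$.
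- $y_A:=\sigma/4$ if $|A|=2$, and $y_A:=\sigma(1/4+\eta)$ if $|A|=1$.
- $\alpha^A\in\mathbb R^E$ is a probability vector with support exactly $E_A$, with total weight $1/4$ on the $Q_j$, and with $\langle\alpha^A,c^*\rangle=y_A$.
- $r^A\in\mathbb R^E$ has entry $20+\beta^A_j$ at $B_j$ for $j\in J_\sigma$, entry $20$ at $G_j$ for $j\in J_{-\sigma}$, entry $-K$ at $Q_j$ for $j\notin A$, and zeros elsewhere. Note that $\Pi_Ar^A=0$.

Put $\Lambda^A:=\sigma(c^*-y_A\mathbf 1)-r^A$. Then
$$\langle\alpha^A,\Lambda^A\rangle=0,\qquad\langle\alpha^{A'},\Lambda^A\rangle>0\quad\text{for all modes }A'\ne A.\tag{5.1}$$
Indeed, the second product equals $\eta$ if $A'\subsetneq A$. Otherwise, it contains a term $K\alpha^{A'}_{Q_j}>0$, and so it is positive for large $K$.

The vector $\Pi_A\Lambda^A$ is a nonzero element of $V_A:=\{\xi\in\mathbb R^{E_A}:\langle\alpha^A,\xi\rangle=0\}$. In a complement of its span in $V_A$, take a small full-dimensional simplex with barycenter $0$. Add each vertex to $\Lambda^A$, and multiply the results by a small positive number. We obtain $|E_A|-1$ vectors $\lambda^i\in\mathbb R^E$, indexed by $i\in I_A$. Since $2(5+5+7)=34$, we may let the sets $I_A$ partition $[34]$.

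Let $\lambda^0$ have entry $4$ at each $Q_j$ and $-1$ elsewhere, so that $\langle\alpha^A,\lambda^0\rangle=1/4$. For $z=(z_0,\dots,z_{34})$, put $\lambda(z):=\sum_iz_i\lambda^i$. By (5.1), the choices can be made so that, for every mode $A$:

- **(L1)** $\{\Pi_A\lambda^i:i\in I_A\}$ is a basis of $V_A$.
- **(L2)** $\Lambda^A=\lambda(\zeta^A)$ for a vector $\zeta^A$ that is positive on $I_A$ and zero elsewhere.
- **(L3)** The numbers $\langle\alpha^A,\lambda^i\rangle$, $i\notin I_A$, are positive and have sum less than $1$.

Every $\xi\in\mathbb R^E$ can be written uniquely as $\xi=b\mathbf 1+b'c^*+e$ with $e_{D_\pm}=0$. Define $T_A\xi:=b'c^*+10\,\Pi_Ae$. The linear map $T_A$ annihilates $\mathbf 1$ and depends only on $\Pi_A\xi$. For a small $\theta>0$, put
$$c(z):=\theta\Big(z_0c^*+\sum_A\sigma_A\sum_{i\in I_A}z_iT_A\lambda^i\Big).$$
With $x=(y,t,z)\in\mathbb R\times\mathbb R\times\mathbb R^{35}$, define
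$$F:=\tfrac12\|x\|^2+t,\qquad F_i:=F+z_i\quad(0\le i\le34),$$
$$\psi:=\tfrac12\|x\|^2-t-\lambda_\psi(z)-2y\,c_\psi(z)\quad(\psi\in E).$$

Form $H_0$ as in Lemma 2.1 with four gates and $21$ guards. The functions $G_j,Q_j,B_j$, $j\in[4]$, take the places named after them. The other $38$ places in the guards are filled by $F,F_0,\dots,F_{34},D_+,D_-$. Take $M$ so large that the lemma applies on the unit ball to $H_0$ and to all nearby maps. Fix $\theta$ so small that $H_0$ is well conditioned.

### 5.2 Analysis of one iteration

Fix $l\ge1$ and put
$$\vartheta:=1/l,\qquad Y^*:=\frac{\vartheta}{4(2-\vartheta)},\qquad q:=\frac14+Y^*.$$
Let $H$ be within $\delta$ of $H_0$ in the $C^2$ norm, and keep the same names for its functions. Constants in $\mathcal O(\cdot)$ now depend only on $H_0$ and $l$. All points considered are at distance $\mathcal O(\delta)$ from the origin.

Put $w:=(F,F_0-F,\dots,F_{34}-F)$. For $H_0$, we have $w=(t+\frac12\|x\|^2,z)$. Hence, for small $\delta$, $(y,w)$ is a $C^2$ chart on a fixed neighborhood of the origin. The partial derivatives below refer to this chart.

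For $H_0$ and $\psi\in E$, we have $\psi=-F+\|x\|^2-\lambda_\psi(z)-2yc_\psi(z)$. At the origin, therefore, $\partial_y\psi=0$, $\partial_y^2\psi=2$ and $D_w\partial_y\psi[\dot t,\dot z]=-2c_\psi(\dot z)$. For $H$, the first and second derivatives differ from those of $H_0$ at the origin by $\mathcal O(\delta)$. By the implicit function theorem, $\partial_y\psi=0$ defines a $C^1$ function $y=\gamma_\psi(w)=\mathcal O(\delta)$, and
$$\begin{aligned}\partial_y\psi&=(2+\mathcal O(\delta))(y-\gamma_\psi(w)),\\ D_w\psi[\dot t,\dot z]&=-\dot t-\lambda_\psi(\dot z)+\mathcal O(\delta)\|(\dot t,\dot z)\|,\\ D\gamma[\dot t,\dot z]&=c(\dot z)+\mathcal O(\delta)\|(\dot t,\dot z)\|.\end{aligned}\tag{5.2}$$

Let $\varepsilon:=(\gamma_{D_+}-\gamma_{D_-})/2$. Where $\varepsilon>0$, define $b,Y\in\mathbb R$, $e\in\mathbb R^E$ with $e_{D_\pm}=0$, and $s\in\mathbb R^4$ by
$$\gamma(w)=b\mathbf 1+\varepsilon(c^*+e),\qquad y=b+\varepsilon Y,\qquad G_j-B_j=2\vartheta q\varepsilon^2s_j.$$
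Gate $j$ is open if and only if $s_j<0$. Primes will denote values at the next iterate $x'=x+\vartheta v(x)$.

**Lemma 5.2.** *There is $\eta_0>0$ such that the following holds for all sufficiently small $\delta$. Suppose that the open gates at $x$ form a mode $A$ of sign $\sigma$, and that*
$$\|x\|\le\delta,\quad\varepsilon>0,\quad\|e\|_\infty\le\eta_0,\quad\|s\|_\infty\le24,\quad|Y+\sigma Y^*|\le2\eta.$$
*Then, with $\kappa:=2\vartheta\theta\|v(x)\|$:*

*(i) $\big|\|v(x)\|/\varepsilon-q\big|\le4\eta$ and $\|w'-w\|=\mathcal O(\varepsilon^2)$.*

*(ii) $\varepsilon'=\varepsilon(1-\kappa+\mathcal O(\delta\kappa))$ and $e'=e+\kappa(e-10\,\Pi_Ae+\mathcal O(\delta))$.*

*(iii) $|Y'-\sigma Y^*|\le2\eta$.*

*(iv) $s'_j-s_j$ is within $0.1$ of $20+\beta_j^A$ for $j\in J_\sigma$, and within $0.1$ of $-20$ for $j\in J_{-\sigma}$.*

*Proof.* We write $\mathcal E$ for any quantity that is $\mathcal O(\eta_0+\delta)$.

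*A candidate direction.* Consider the set of $37$ active functions
$$\mathcal B:=\{F\}\cup\{F_i:i\notin I_A\}\cup E_A.$$
For $H_0$ at the origin, their gradients span the hyperplane $\{y=0\}$ by (L1). With $m_i:=\langle\alpha^A,\lambda^i\rangle$, they satisfy
$$\sum_{\psi\in E_A}\alpha^A_\psi\nabla\psi+\sum_{i\notin I_A}m_i\nabla F_i+\Big(1-\sum_{i\notin I_A}m_i\Big)\nabla F=0.$$
All coefficients are positive by (L3). So these gradients are the vertices of a simplex that contains $0$ in its relative interior.

For $H$ at $x$, their affine hull is therefore a hyperplane with unit normal $\mathbf n=(1,0,0)+\mathcal O(\delta)$. Its point of least norm, say $-\nu\mathbf n$, still lies in their convex hull. Thus, $\langle\nabla\psi,\mathbf n\rangle=-\nu$ for $\psi\in\mathcal B$. In particular, $Dw[\mathbf n]=(-\nu,-2\zeta)$ for a vector $\zeta$ supported in $I_A$.

The chain rule and (5.2) give, for all $\psi\in E$,
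$$\tfrac12\big(\langle\nabla\psi,\mathbf n\rangle+\nu\big)=\varepsilon(Y-c^*_\psi-e_\psi)+\nu+\lambda_\psi(\zeta)+\mathcal O(\delta)(\varepsilon+|\nu|+\|\zeta\|).\tag{5.3}$$
The left side vanishes on $E_A$. By (L1) and $\langle\alpha^A,\mathbf 1\rangle=1$, the map $(\nu,\zeta)\mapsto\Pi_A(\nu\mathbf 1+\lambda(\zeta))$ is an isomorphism from $\mathbb R\times\mathbb R^{I_A}$ onto $\mathbb R^{E_A}$. Hence, $\nu$ and $\zeta$ are $\mathcal O(\varepsilon)$, and
$$\Pi_A(\nu\mathbf 1+\lambda(\zeta))=\varepsilon\,\Pi_A(c^*+e-Y\mathbf 1)+\mathcal O(\delta\varepsilon).\tag{5.4}$$
In view of (L2), the solution is
$$\nu=\varepsilon(y_A-Y+\mathcal E),\qquad\zeta=\sigma\varepsilon(\zeta^A+\mathcal E).\tag{5.5}$$
Since $|\sigma(y_A-Y)-q|\le3\eta$, we obtain $|\sigma\nu/\varepsilon-q|\le4\eta$. In particular, $\nu$ has sign $\sigma$.

*Optimality of the candidate.* Put $v:=\nu\mathbf n$. Substituting (5.5) into (5.3) and multiplying by $2\nu$, we find
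$$\langle\nabla\psi,v\rangle+\|v\|^2=-2\varepsilon\|v\|\,(r^A_\psi+\mathcal E)\qquad(\psi\in E).\tag{5.6}$$
The active functions outside $\mathcal B$ are the $B_j$ with $j\in J_\sigma$ and the $F_i$ with $i\in I_A$. For the former, (5.6) is negative because $r^A_{B_j}\ge16$. For the latter, $\langle\nabla F_i,v\rangle+\|v\|^2=-2\nu\zeta_i<0$. By (V1), $v=v(x)$.

*The update.* We have $\langle\nabla F,v\rangle=-\|v\|^2$, and each $F_i-F$ has Hessian $\mathcal O(\delta)$. Therefore,
$$w'-w=\big(\mathcal O(\varepsilon^2),\ -2\vartheta\nu\zeta+\mathcal O(\delta\varepsilon^2)\big),$$
which completes (i).

Since $c(\zeta)=\theta\sigma T_A\lambda(\zeta)$, the relations (5.2) and (5.4) give
$$\gamma(w')-\gamma(w)=-\kappa\varepsilon\big(c^*+10\,\Pi_Ae+\mathcal O(\delta)\big).$$
Decomposing this vector yields $b'-b=\mathcal O(\delta\kappa\varepsilon)$, the formula for $\varepsilon'$, and
$$\varepsilon'e'=\varepsilon e-\kappa\varepsilon(10\,\Pi_Ae+\mathcal O(\delta)).$$
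As $\kappa=\mathcal O(\delta)$, (ii) follows.

Next, (5.5) gives $Y'=(1-\vartheta)Y+\vartheta y_A+\mathcal E$. Because $-(1-\vartheta)Y^*+\vartheta/4=Y^*$,
$$|Y'-\sigma Y^*|\le2\eta(1-\vartheta)+\vartheta\eta+|\mathcal E|\le2\eta.$$
This is (iii).

Finally, the second derivative of $G_j-B_j$ along $\mathbf n$ is $\mathcal O(\delta)$. By (5.6) and (ii),
$$s_j'-s_j=\frac{\|v\|}{q\varepsilon}\big(r^A_{B_j}-r^A_{G_j}\big)+\mathcal E.$$
The fraction is within $16\eta$ of $1$, and $|r^A_{B_j}-r^A_{G_j}|\le23$. This proves (iv). ∎

### 5.3 Proof of Theorem 5.1

Fix $\eta_0$ as in Lemma 5.2, and then fix a sufficiently small $\delta$. Let $\Omega'$ be the set of points whose closed $\|\cdot\|_\infty$-ball of radius $0.1$ lies in $\Omega$. With $\sigma_k:=(-1)^k$, consider the conditions
$$\begin{gathered}\|x^k\|<\delta,\qquad\varepsilon_k>0,\qquad|Y_k+\sigma_kY^*|\le2\eta,\\ s^k|_{J_{\sigma_k}}\in\Omega,\qquad s^k|_{J_{-\sigma_k}}\in(20,20)+\Omega',\\ \|e^k\|_\infty\le\eta_0,\quad\text{and}\quad\|e^k\|_\infty\le\eta_0/2\ \text{ if }4\text{ divides }k.\end{gathered}\tag{5.7}$$
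They imply that the open gates form a mode $A_k$ of sign $\sigma_k$ and that Lemma 5.2 applies.

*Step 1: invariance.* Assume that (5.7) holds up to some index. The conditions on $\varepsilon$, $Y$ and $s$ pass to the next index by Lemmas 5.1 and 5.2. The same lemmas show that a gate in $J_{\sigma_k}$ which is closed at step $k$ is open at step $k+2$. Hence, each $\psi\in E$ belongs to $E_{A_i}$ at least once in any four consecutive steps.

Consider a block of steps $k,\dots,k+3$ with $4$ dividing $k$. Within it, $0.9\kappa_k\le\kappa_i\le1.1\kappa_k$. Also, $e$ changes by $\mathcal O(\delta)$, so $\|e^i\|_\infty\le\eta_0$. By Lemma 5.2(ii),
$$e^{k+4}_\psi=\Big(1+\sum_i\kappa_i-10\sum_{i:\,\psi\in E_{A_i}}\kappa_i\Big)e^k_\psi+\mathcal O(\delta\kappa_k).$$
The factor lies in $[0,1-4\kappa_k]$. Thus, $\|e^{k+4}\|_\infty\le\eta_0/2$ when $\delta$ is small relative to $\eta_0$.

Lemma 5.2 also gives $\|w^{k+1}-w^k\|=\mathcal O(\varepsilon_k-\varepsilon_{k+1})$. Since $y=b(w)+\varepsilon Y$ and $b$ is Lipschitz, there is a constant $\mathcal C_3$ such that
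$$\|x^{k'}-x^k\|\le\mathcal C_3\varepsilon_k\qquad(k'\ge k)\tag{5.8}$$
for all indices up to the next one. Consequently, if (5.7) holds at $k=0$ and
$$\|x^0\|+\mathcal C_3\varepsilon_0<\delta,\tag{5.9}$$
then (5.7) and (5.8) hold for all indices.

*Step 2: an open set of initial data.* Consider the linear map $\mathcal Lz:=(\lambda_{B_j}(z)-\lambda_{G_j}(z))_{j\in[4]}$. It vanishes on the $z_0$-axis, and it sends $\zeta^A$ to $-(r^A_{B_j}-r^A_{G_j})_j$. The three vectors $\beta^A$ of each sign are affinely independent, so $\mathcal L$ maps onto $\mathbb R^4$.

Choose $\hat z$ with $\mathcal L\hat z=2\vartheta q(-1,-1,19,19)$. For $H_0$ and $u>0$, take
$$y=-uY^*,\qquad t=0,\qquad z=(u/\theta,0,\dots,0)+u^2\hat z.$$
At this point, $\gamma=uc^*+\mathcal O(u^2)$ and $G_j-B_j=u^2(\mathcal L\hat z)_j+\mathcal O(u^3)$. As $u\downarrow0$, therefore,
$$\varepsilon/u\to1,\qquad e\to0,\qquad Y\to-Y^*,\qquad s\to(-1,-1,19,19).$$
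The point $(-1,-1)$ is interior to $\Omega'$. So, for a fixed small $u$, condition (5.9) and the conditions (5.7) at $k=0$ hold with a positive margin. All quantities involved depend continuously on $x$ and on $H$ in the $C^2$ norm. The conditions thus persist for $x^0$ in an open ball $U$ and for $H$ within some $\delta_0\in(0,\delta]$ of $H_0$.

*Step 3: the limit.* By Lemma 5.2, $1/\varepsilon_{k+1}-1/\varepsilon_k\asymp1$. Hence $\|v(x^k)\|\asymp\varepsilon_k\asymp1/k$. By (5.8), the iterates converge to a point $\bar x$ with $\|x^k-\bar x\|\le\mathcal C_3\varepsilon_k$. The reverse estimate holds because $\varepsilon$ is a Lipschitz function that vanishes at $\bar x$.

Since $s^k$ is bounded, $G_j(\bar x)=B_j(\bar x)$ for all $j$. Thus, all gates are closed at $\bar x$, and the active functions are $F$, the $F_i$, $D_\pm$ and the $B_j$. Let $d$ have $t$-component $-1$, $z_0$-component $-2$, and zeros elsewhere. By the definition of $\lambda^0$, every active function has derivative at most $-1+\mathcal O(\delta)$ along $d$. Now (V2) gives
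$$\|v(\bar x)\|\ge(1-\mathcal O(\delta))/\sqrt5\ge1/3.\qquad∎$$

**Remark 5.1.** The theorem extends to line searches. On the unit ball, the Hessians are at most $2I$, and $\langle\nabla\psi,v_l\rangle\le-l\|v_l\|^2$ for every active $\psi$. So Algorithm 1 accepts the unit step whenever $l\ge1/(1-\rho)$. Multiplying $H$ by a constant $c>0$ has the same effect as replacing $l$ by $l/c$. Hence, for every choice of its parameters, Algorithm 1 converges to non-stationary points on an open set of strongly convex quadratic problems and initial points. The same holds for the steepest descent method of [1] with the scalarizing direction $(1,1)$.

## 6 Conclusion and future scope

The classical convex rates extend to (SOP) when weakly minimal and minimal elements coincide at an accumulation point (Theorem 3.1). Without this condition, the rate $\mathcal O(1/\sqrt k)$ of [5] cannot be improved by any method satisfying (D1) and (D2), and no such method is globally convergent (Theorem 4.1). For the proximal gradient method, the condition can fail at the limit for an open set of problems and initial points (Theorem 5.1).

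Theorem 4.1 concerns a class of methods and is not an oracle lower bound. It shows that a globally convergent method must sometimes give up (D1) or (D2). Theorem 5.1 shows that the limit is non-stationary, but it does not exclude stationary points nearby. We have not tried to minimize $p$ in either theorem, or $n$ in Theorem 5.1. It remains open in which dimension stable failure first occurs, and whether it also occurs for the quasi-Newton and conjugate gradient methods.
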